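# HOW MUCH CAN POSTERIOR TOP-K GAIN OVER POSTERIOR MEAN? SHARP BOUNDS UNDER DEPENDENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When exactly $K$ of $n$ candidates must be chosen, expected overlap with the latent top-$K$ set is maximized by ranking posterior membership probabilities. Anonymous (2026) showed that posterior means do equally well under exchangeable residuals, that the gain otherwise factors into a disagreement mass and a disagreement depth, and that these quantities converge under a uniform approximation assumption. We determine how large the gain can be. To each covariance matrix we attach an asymmetry $\eta\in[0,1]$, computed from triples of candidates. Every Gaussian posterior has gain at most $\frac12\eta\min(K,n-K)$, also after an arbitrary independent exchangeable residual is added. The constant $\frac12$ cannot be lowered, and the order is attained for all $n\ge3$, $K$ and $\eta$. The proof rests on an optimal, dimension-free inequality for ranking reversals, which bounds mass and depth separately. For Gaussian posteriors, $\eta=0$ is necessary as well as sufficient for equivalence at all means. In large pools we find the exact worst-case gain for independent Gaussians, and prove that no correlation structure increases it to first order in $\eta$. Finally, we remove the uniform approximation assumption for all shared-latent-variable models and obtain the optimal convergence rate $K^{-1/2}$.

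## 1 INTRODUCTION

A committee with $K$ places and a posterior distribution for the qualities $q=(q_1,\dots,q_n)$ has two natural scores available. One is the mean $m_i=\mathbb E[q_i\mid D]$. The other is the probability $p_i$ that $q_i$ is among the $K$ largest qualities. Ranking by $p_i$ maximizes expected overlap with the latent top-$K$ set (Lin et al., 2006), but it depends on the whole joint posterior and is usually computed by simulation. Write $\Delta_D$ for its advantage over ranking by $m_i$.

The central result of Anonymous (2026), cited below as [A], is the mass–depth decomposition $\Delta_D/K=\delta_n\bar d_n/\alpha_n$ together with its population limit. Both mass and depth are defined through the $p_i$, so the decomposition does not say in advance whether the gain is large or small. The approximation of $p_i$ in [A] requires independence, and its equivalence theorem gives only a sufficient condition. Three questions remain. **Q1:** is symmetry necessary for equivalence? **Q2:** how large can a reversal be under dependence? **Q3:** how large can the gain be, and when does it stabilize?

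Our answers start from one inequality. Let $q$ be Gaussian with any covariance, put $\sigma_{ij}^2=\operatorname{Var}(q_i-q_j)$, and let $\eta$ be the largest value of $|\sigma_{il}^2-\sigma_{jl}^2|/\sigma_{ij}^2$ over distinct $i,j,l$, capped at one. Then, for every $n$ and $K$,

$$m_i\ge m_j\quad\Longrightarrow\quad p_j-p_i\le\frac{\eta}{2}\exp\left\{-\frac{(m_i-m_j)^2}{2\eta^2\sigma_{ij}^2}\right\}.$$

The contributions follow the three questions.

**(1) Equivalence.** For every covariance and capacity, the largest reversal over all mean vectors lies between $\eta/9$ and $\eta/2$. This gives a Gaussian converse to the equivalence theorem of [A], and a stable form of it (Section 4.1).

**(2) Reversals.** We find the exact supremum of $p_j-p_i$ given the pair's asymmetry and standardized mean gap. No independence or density condition is needed (Section 4.2).

**(3) Magnitude.** We bound mass, depth and gain from the means and covariance alone. We extend the population theorem of [A] to dependent posteriors, with a distribution-free rate. We then find the sharp leading constant of the large-pool gain over all Gaussian posteriors (Section 4.3).

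## 2 RELATED WORK

### 2.1 Posterior means and tail probabilities

Henderson & Newton (2016) rank units so as to maximize overlap with a population top list. Gu & Koenker (2023) show that mean and tail-probability rules can separate when precisions differ. The finite-pool formulation and the mass–depth identity used here are from [A]. Coey & Hung (2022) earlier bounded a selection regret by the frequency of mistakes times their size, and our quadratic bound (7) has the same structure. Their regret comes from estimating a prior, whereas ours comes from the choice of score under a fixed posterior. Replacing a random order-statistic cutoff by a threshold, as we do in Theorem 4, is a standard device in order sampling (Rosén, 1997).

### 2.2 Rank order in random utility models

For $K=1$, the implication $m_i\ge m_j\Rightarrow p_i\ge p_j$ is the rank-order property of discrete choice (Manski, 1975). Exchangeable errors are known to suffice for it (Goeree et al., 2005; Fox, 2007). Evans et al. (2019) give conditions under which more variable alternatives are more likely to come first. These results determine the sign of $p_j-p_i$. We are not aware of an earlier sharp bound on its size under general covariance.

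### 2.3 Gaussian conditioning and comparison

Conditioning on everything orthogonal to one Gaussian contrast is the basic step of selective inference (Lee et al., 2016). Hung & Fithian (2019) and Sood (2025) use conditioning of this kind to verify observed ranks, the latter under arbitrary covariance. We borrow this step and use it to compare the crossing points of two different candidates. General comparison bounds for Gaussian maxima carry factors of $\log n$ (Chernozhukov et al., 2015), which our pairwise argument avoids. The proof of Theorem 5 uses the Slepian–Stein interpolation familiar from that literature.

## 3 PROBLEM SETUP

Fix $n\ge3$ and $1\le K<n$, and put $k=\min(K,n-K)$ and $\alpha_n=K/n$. Finite-pool statements are conditional on the data $D$. Let $T_K(q)$ index the $K$ largest qualities, with ties broken by iid priorities. Following [A], define

$$p_i=\mathbb P(i\in T_K(q)),\qquad A_{\rm mean}=\mathrm{TopK}(m),\qquad A_p=\mathrm{TopK}(p),\qquad \Delta_D=\sum_{A_p}p_i-\sum_{A_{\rm mean}}p_i .$$

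Order statistics such as $m_{(1)}\ge m_{(2)}\ge\cdots$ are decreasing. Let $r=|A_p\setminus A_{\rm mean}|\le k$ be the number of replacements. The *mass* is $\delta_n=2r/n$. For a cutoff $\tau\in[p_{(K+1)},p_{(K)}]$, the *depth* $\bar d_n$ is the average of $|p_i-\tau|$ over $A_p\triangle A_{\rm mean}$, or zero if $r=0$. Theorem 3 of [A] states that $\Delta_D=2r\bar d_n$.

Our finite-pool model is

$$q=m+\xi+G,\qquad G\sim N(0,\Sigma),\tag{1}$$

where $\xi$ is any centered exchangeable vector independent of $G$. The Gaussian case is $\xi=0$. We allow singular $\Sigma$ and assume only that $\sigma_{ij}^2:=\operatorname{Var}(G_i-G_j)>0$ for $i\neq j$. Define the *asymmetries*

$$\eta_{ij}=\min\left\{1,\ \max_{l\ne i,j}\frac{|\sigma_{il}^2-\sigma_{jl}^2|}{\sigma_{ij}^2}\right\},\qquad \eta(\Sigma)=\max_{i\ne j}\eta_{ij}.$$

If $\Sigma=\operatorname{diag}(s_i^2)$ has scale ratio $\kappa=\max s_i/\min s_i$, then

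$$\eta_{ij}=\frac{|s_i^2-s_j^2|}{s_i^2+s_j^2},\qquad \eta(\Sigma)=\frac{\kappa^2-1}{\kappa^2+1}.\tag{2}$$

We write $\varphi$ and $\Phi$ for the standard normal density and cdf, $\bar\Phi=1-\Phi$, and $P=I_n-n^{-1}\mathbf 1\mathbf 1^\top$.

## 4 THEORY: EQUIVALENCE, REVERSALS AND MAGNITUDE

All proofs are in Appendix A.

### 4.1 Equivalence and Its Converse

**Theorem 1 (Two-sided characterization).** *Let $q\sim N(m,\Sigma)$ and $\eta=\eta(\Sigma)$. For every $\Sigma$ and $K$,*

$$\frac\eta9\le\sup_m\ \max_{i,j:\,m_i\ge m_j}(p_j-p_i)\le\frac\eta2,\qquad \frac\eta9\le\sup_m\Delta_D\le\frac{k\eta}2 .\tag{3}$$

*Hence $\Delta_D=0$ for all $m$ if and only if $\eta=0$, which holds if and only if $P(q-m)$ is exchangeable.*

The theorem applies to each covariance individually. However large the pool, the worst reversal is determined within a factor $4.5$ by a single triple of candidates.

### 4.2 The Reversal Inequality

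For $0\le\eta\le1$ and $\mu\ge0$, put

$$\Psi(\eta,\mu)=\sup_{u\ge0}\big\{\Phi((1+\eta)u-\mu)-\Phi((1-\eta)u+\mu)\big\}.$$

**Theorem 2 (Optimal reversal bound).** *In model (1), suppose $\mu=(m_i-m_j)/\sigma_{ij}\ge0$. Then*

$$p_j-p_i\le\Psi(\eta_{ij},\mu)\le\frac{\eta_{ij}}2\exp\left(-\frac{\mu^2}{2\eta_{ij}^2}\right),\tag{4}$$

*where both bounds are zero if $\eta_{ij}=0$. For every $n$, $K$, $\eta\in(0,1)$ and $\mu\ge0$, the supremum of $p_j-p_i$ over Gaussian posteriors with $\eta_{ij}=\eta$ and standardized gap $\mu$ equals $\Psi(\eta,\mu)$.*

Take $\Sigma=\epsilon I$ and let $\epsilon\downarrow0$. The Gaussian part then acts only as iid tie-breaking, and (4) recovers the weak ordering in Theorem 1 of [A] for all exchangeable residuals. Away from symmetry, $\eta_{ij}$ controls both the size of a reversal and the range of mean gaps over which it is appreciable.

### 4.3 Finite, Population and Worst-Case Magnitude

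Let $\sigma=\max_{i\ne j}\sigma_{ij}$, and define the standardized gaps across the mean cutoff by

$$h_\nu=\frac{m_{(K+1-\nu)}-m_{(K+\nu)}}{\sigma},\qquad 1\le\nu\le k .$$

**Theorem 3 (Mass, depth and gain from means and covariance).** *In model (1), let $\eta=\eta(\Sigma)>0$.*

(a) Depth and gain. *We have $\bar d_n\le\eta/4$ and*

$$\Delta_D\le\frac\eta2\sum_{\nu=1}^k\exp\left(-\frac{h_\nu^2}{2\eta^2}\right)\le\frac{k\eta}2.\tag{5}$$

(b) Mass. *If $\xi=0$ and $r\ge1$, then*

$$h_r\le\eta\left(2+\sqrt{2\log(n/r)}\right).\tag{6}$$

*In particular, if $\xi=0$ and $h_1>\eta(2+\sqrt{2\log n})$, then $A_p=A_{\rm mean}$.*

(c) Sharpness. *There is an absolute constant $c_0>0$ such that, for all $n$, $K$ and $\eta\in(0,1]$, some independent Gaussian posterior with asymmetry at most $\eta$ has $\Delta_D\ge c_0k\eta$. The constant $1/2$ in the bound $k\eta/2$ cannot be lowered.*

The worst case has many means crowded at the cutoff. If instead $h_\nu\ge(\nu-1)/(\Lambda k)$ for all $\nu$ and some $\Lambda>0$, comparing the sum in (5) with an integral gives

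$$\frac{\Delta_D}{k}\le\frac{\eta}{2k}+\sqrt{\frac\pi8}\,\Lambda\eta^2 .\tag{7}$$

With spread-out means, the large-pool gain is therefore at most quadratic in the asymmetry. The bound $k\eta/2$ also holds for scale mixtures of $N(m,\Sigma)$, such as multivariate $t$ posteriors, by averaging (4).

We turn to growing pools. Let $X_1,X_2,\dots$ be iid candidate types, with means $m_i=M(X_i)$ and scores $U_i=U(X_i)\in[0,1]$. Each type carries an independent uniform label that breaks score ties. Let $B_m$ and $B_p$ be the sets of types, each of probability $\alpha$, that rank highest under $M$ and $U$. Choose $\lambda$ with $U\ge\lambda$ on $B_p$ and $U\le\lambda$ elsewhere, and set

$$g=\alpha^{-1}\mathbb E[U(\mathbf 1_{B_p}-\mathbf 1_{B_m})],\qquad \delta=\mathbb P(B_p\triangle B_m).$$

Theorem 4 of [A] proves convergence to $g$ and $\delta$ when $\max_i|p_{i,n}-U_i|\to0$ almost surely and neither threshold carries an atom. The uniform condition is verified there for independent Gaussians with scales bounded above and away from zero.

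Call the posterior a *shared-latent-variable model* if there is a random element $W$, independent of the types, such that the $q_i$ are independent given $W$ and the types, with laws $Q(\cdot\mid X_i,W)$. The kernel $Q$ and the law of $W$ are arbitrary, subject to finite means. Let $F_W$ be the cdf of $q_1$ given $W$ alone, let $Z_i$ be the uniform tie priority of $q_i$, and define

$$V_i=(1-Z_i)F_W(q_i-)+Z_iF_W(q_i),\qquad U_i=\mathbb P(V_i>1-\alpha\mid X_i).\tag{8}$$

**Theorem 4 (Stabilization without uniform approximation).**

(a) Limits. *Suppose $K_n/n\to\alpha\in(0,1)$ and $n^{-1}\sum_i|p_{i,n}-U_i|\to0$ almost surely. Then $\Delta_D/K_n\to g$ almost surely. If also $\mathbb P(U=\lambda)=0$, then almost surely $\delta_n\to\delta$, and $\bar d_n\to\alpha g/\delta$ when $\delta>0$.*

(b) Dependence and rate. *Every shared-latent-variable model satisfies the approximation hypothesis of (a), with $U$ given by (8). Moreover, for all $n$ and $K$, taking $\alpha=K/n$,*

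$$\mathbb E\left|\frac{\Delta_D}{K}-g\right|\le\frac5{\sqrt K}.\tag{9}$$

*The order $K^{-1/2}$ cannot be improved.*

Uniform approximation can fail in this class. If $q_i=m_i$ has a continuous law, then $p_i$ and $U_i$ are indicators, and $\max_i|p_i-U_i|=1$ whenever $\sum_iU_i\ne K$.

Our last result evaluates the largest possible gain. Let $\mathcal V(n,K,\eta)$ be the supremum of $\Delta_D/K$ over all Gaussian posteriors with $\eta(\Sigma)\le\eta$. Let $\mathcal V^{\rm ind}(n,K,\eta)$ be the same supremum over diagonal $\Sigma$. It suffices to consider $K\le n/2$, because replacing $(q,K)$ by $(-q,n-K)$ preserves $\Delta_D$.

**Theorem 5 (Worst-case gain in large pools).** *Let $K\le n/2$ and $K/n\to\alpha\in(0,1/2]$.*

(a) Independent posteriors. *For $0<\eta<1$ and $\kappa=\sqrt{(1+\eta)/(1-\eta)}$,*

$$\mathcal V^{\rm ind}(n,K,\eta)\longrightarrow\Gamma(\alpha,\kappa):=\max_{t\ge0}\ \big\{\Phi(t)-\Phi(t/\kappa)\big\}\min\left\{1,\ \frac{1-\alpha}{\alpha}\,\frac{\bar\Phi(t/\kappa)}{\Phi(t)}\right\}.$$

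(b) Arbitrary covariance. *As $\eta\downarrow0$, both $\liminf_n\mathcal V(n,K,\eta)$ and $\limsup_n\mathcal V(n,K,\eta)$ equal $C(\alpha)\eta+O_\alpha(\eta^{3/2})$, where*

$$C(\alpha)=\max_{t\ge0}\ t\varphi(t)\min\left\{1,\ \frac{1-\alpha}\alpha\,\frac{\bar\Phi(t)}{\Phi(t)}\right\}.$$

*Independent posteriors attain the leading term. For $\alpha\le\bar\Phi(1)\approx0.159$, the constant is $C(\alpha)=1/\sqrt{2\pi e}$.*

Part (b) assumes no factor structure, sparsity or decay of correlations. Note also that $\Gamma(1/2,\kappa)>0$ for every $\kappa>1$. The zero gain at the median in Corollary 4 of [A] therefore depends on its symmetry assumption.

## 5 AN ILLUSTRATION FROM PEER REVIEW

The ICLR 2026 fit in [A] is independent Gaussian. A paper with $N$ ratings has posterior variance $(1/0.624+N/2.845)^{-1}$, which is about $0.376$ for three ratings and $0.332$ for four. For such a pair, (2) gives $\eta_{ij}\approx0.062$, and $\sigma_{ij}\approx0.842$.

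By (4), the paper with the lower mean can lead in membership probability by at most $0.032$. Once the means differ by $0.15$ rating points, it can lead by at most $0.001$. These guarantees hold at every capacity, whatever the ratings of the other papers, and require no posterior draws.

## 6 LIMITATIONS

All statements concern the fitted posterior and give no protection against misspecification. The asymmetry $\eta(\Sigma)$ is a maximum, so one unusual candidate can make it large; the pairwise bound (4) is then more informative. The converse in Theorem 1 and the mass bound (6) are proved only for Gaussians. For dependent posteriors, Theorem 5 identifies the leading term as $\eta\downarrow0$, and the exact worst case at fixed $\eta$ remains open.

## 7 CONCLUSION

For Gaussian posteriors, a three-candidate asymmetry decides whether posterior-mean selection is always optimal and bounds how far it can fall short. The worst-case gain is linear in this asymmetry, with an explicit large-pool constant that dependence does not increase. It is at most quadratic in large pools whose means are spread out near the cutoff. The population limit of the gain holds in every shared-latent-variable model, at a distribution-free rate.

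## A PROOFS OF THE FIVE MAIN RESULTS

Two reductions recur. *Reflection* replaces $(q,K)$ by $(-q,n-K)$. It sends $p_i$ to $1-p_i$ and preserves gains, asymmetries and the sizes of reversals. *Padding* gives some candidates means $\pm R$ and lets $R\to\infty$. The other membership probabilities then converge to those of the remaining pool, with the capacity reduced by the number of means sent to $+\infty$.

For $y\in\mathbb R^n$, let $\Delta(y)=\max_{|B|=K}\sum_By_i-\sum_{A_{\rm mean}}y_i$. Then $\Delta_D=\Delta(p)$. Since $\Delta$ is a maximum of linear forms with coefficients in $\{-1,0,1\}$,

$$|\Delta(y)-\Delta(y')|\le\|y-y'\|_1.\tag{10}$$

### A.1 Triangles and the converse

*Proof of Theorem 1.* The upper bounds follow from Theorem 2, whose proof does not use this theorem, by pairing the at most $k$ leaving candidates with the entering ones.

For the lower bounds, take a triple attaining $\eta$. Its three residuals form a possibly degenerate triangle in $L^2$ with side lengths $\sigma_{ij}$. Label the vertices so that the angles satisfy $\theta_1\ge\theta_2\ge\theta_3$. We claim that

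$$\theta_1-\theta_3\ge\eta/\sqrt2.\tag{11}$$

If $\theta_1\ge\pi/2$, then $\theta_3\le\pi/4$, and (11) follows from $\pi/4>1/\sqrt2$. Otherwise the law of sines gives, for $\{a,b,c\}=\{1,2,3\}$,

$$\frac{|\sigma_{ac}^2-\sigma_{bc}^2|}{\sigma_{ab}^2}=\frac{|\sin(\theta_a-\theta_b)|}{\sin\theta_c}=\frac{|\tan\theta_a-\tan\theta_b|}{\tan\theta_a+\tan\theta_b}.$$

The last expression is largest for $\{a,b\}=\{1,3\}$. Thus $\sin(\theta_1-\theta_3)=\eta\sin\theta_2$, and $\pi/4<\theta_2<\pi/2$ gives (11).

By reflection, assume $K\le n-2$. Pad the other candidates so that the triple competes for one place, and give the triple means $(1/R,0,0)$. Then $1\in A_{\rm mean}$ and $3\notin A_{\rm mean}$. In the limit, vertex $a$ wins when a standard planar Gaussian vector falls in its outer normal cone, which has angle $\pi-\theta_a$. Therefore

$$\Delta_D\ge p_3-p_1\longrightarrow\frac{\theta_1-\theta_3}{2\pi}\ge\frac{\eta}{2\sqrt2\,\pi}\ge\frac\eta9 .$$

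Finally, $\eta=0$ means that all $\sigma_{ij}$, $i\ne j$, are equal. Since $P\Sigma P=-\frac12P(\sigma_{ij}^2)_{ij}P$, this is equivalent to $P\Sigma P$ being a multiple of $P$, and hence to exchangeability of $P(q-m)$. ∎

### A.2 Crossing points and the reversal inequality

*Proof of Theorem 2.* Write $\eta=\eta_{ij}$, and define

$$X=\frac{G_j-G_i}{\sigma_{ij}}-\mu\sim N(-\mu,1),\qquad \beta=\frac{\xi_j-\xi_i}{\sigma_{ij}}.$$

**Reduction to one dimension.** Suppose first that $\eta<1$. For $l\ne i,j$, set

$$v_l=\frac{\operatorname{Cov}(2G_l-G_i-G_j,\ G_j-G_i)}{\sigma_{ij}^2}=\frac{\sigma_{il}^2-\sigma_{jl}^2}{\sigma_{ij}^2}\in[-\eta,\eta],\qquad Y_l=\frac{2q_l-q_i-q_j}{\sigma_{ij}}-v_lX .$$

The Gaussian part of each $Y_l$ is uncorrelated with $X$, so $X$ is independent of $(Y,\beta)$. Exchanging $\xi_i$ and $\xi_j$ fixes $Y$ and negates $\beta$. Hence $(Y,\beta)\overset d=(Y,-\beta)$.

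The increasing map $y\mapsto(2y-q_i-q_j)/\sigma_{ij}$ places candidate $j$ at $X+\beta$, candidate $i$ at $-X-\beta$, and candidate $l$ at $Y_l+v_lX$. Consequently,

$$\begin{aligned}
q_j>q_i&\iff X>-\beta,& q_j>q_l&\iff X>\frac{Y_l-\beta}{1-v_l},\\
q_i>q_j&\iff -X>\beta,& q_i>q_l&\iff -X>\frac{Y_l+\beta}{1+v_l}.
\end{aligned}$$

Ties have probability zero, and a candidate is in $T_K(q)$ exactly when it beats at least $n-K$ others. Let $z$ and $z'$ be the $(n-K)$th smallest entries of the lists

$$\left(-\beta,\ \Big(\frac{Y_l-\beta}{1-v_l}\Big)_{l\ne i,j}\right)\qquad\text{and}\qquad\left(-\beta,\ \Big(\frac{Y_l-\beta}{1+v_l}\Big)_{l\ne i,j}\right),$$

respectively. Then $p_j=\mathbb E\bar\Phi(z+\mu)$. Using the symmetry in $\beta$, also $p_i=\mathbb E\bar\Phi(z'-\mu)$.

**Comparison of the lists.** Put $\rho=(1+\eta)/(1-\eta)$ and $\psi(x)=\max(\rho x,x/\rho)$. Each entry of the second list is the corresponding entry of the first times a factor in $[1/\rho,\rho]$. Since $\psi$ is increasing, $z'\le\psi(z)$. Thus

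$$p_j-p_i\le\mathbb E\big[\Phi(\psi(z)-\mu)-\Phi(z+\mu)\big].$$

Write $z=(1-\eta)u$ when $z\ge0$ and $z=-(1+\eta)u$ when $z<0$. In both cases $u\ge0$, and the integrand equals $\Phi((1+\eta)u-\mu)-\Phi((1-\eta)u+\mu)$. This proves $p_j-p_i\le\Psi(\eta,\mu)$. Note that $\Psi(0,\mu)=0$.

If $\eta=1$, form $q'\overset d=q$ by exchanging $\xi_i$ and $\xi_j$. On $\{X\le0\}$ we have $q_i'\ge q_j$ and $q_j'\le q_i$, so $j\in T_K(q)$ implies $i\in T_K(q')$ almost surely. Hence $p_j-p_i\le\mathbb P(X>0)=\bar\Phi(\mu)=\Psi(1,\mu)$.

**The bound at zero gap.** We show that $\Psi_0(\eta):=\Psi(\eta,0)$ is convex on $(0,1)$. Write $\eta=\tanh y$. Differentiating in $u$ shows that the unique maximizer satisfies $u^2=y\coth y$. By the envelope formula,

$$\Psi_0'(\eta)=u\{\varphi((1+\eta)u)+\varphi((1-\eta)u)\}=\sqrt{2/\pi}\,\sqrt{y\coth y}\ e^{-y\coth 2y}\cosh y .$$

Using $\tanh y=\coth2y-1/\sinh2y$, we obtain

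$$\frac{d}{dy}\log\Psi_0'(\tanh y)=\frac1{2y}-\frac2{\sinh2y}+\frac{2y}{\sinh^22y}=\frac1{2y}\left(1-\frac{2y}{\sinh2y}\right)^2\ge0 .$$

So $\Psi_0$ is convex. Also $\Psi_0(0+)=0$, because the maximizer tends to $1$, and $\Psi_0\le1/2$. It follows that $\Psi_0(\eta)\le\eta/2$ on $(0,1]$.

**Decay in the gap.** The expression defining $\Psi$ is nonpositive for $u\le\mu/\eta$. For $u=u'+\mu/\eta$ with $u'\ge0$, it equals

$$\int_{(1-\eta)u'}^{(1+\eta)u'}\varphi(x+\mu/\eta)\,dx\le e^{-\mu^2/(2\eta^2)}\,\Psi_0(\eta).$$

This completes (4).

**Optimality.** By reflection, assume $K\le n-2$. Fix $u\ge0$ and take

$$q_j=X,\qquad q_i=-X,\qquad q_l=(1-\eta^2)u-\eta X,\qquad X\sim N(-\mu,1).$$

Here $\sigma_{ij}=2$, $\sigma_{il}=1-\eta$ and $\sigma_{jl}=1+\eta$. Thus $\eta_{ij}=\eta$, and the standardized gap is $\mu$. When these three compete for one place, $p_j=\bar\Phi((1-\eta)u+\mu)$ and $p_i=\bar\Phi((1+\eta)u-\mu)$. Padding with independent Gaussian candidates gives the required $n$ and $K$ without changing $\eta_{ij}$. Take the supremum over $u$. ∎

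### A.3 Finite mass, depth and gain

*Proof of Theorem 3.* **Depth and gain.** List the leaving candidates by increasing mean and the entering candidates by decreasing mean. The $\nu$th pair has mean gap at least $\sigma h_\nu$. By (4), its contribution to $\Delta_D$ is at most $\frac\eta2e^{-h_\nu^2/(2\eta^2)}$. Summing proves (5) and $2r\bar d_n=\Delta_D\le r\eta/2$.

**Location of the cutoff.** Let $\xi=0$ and $r\ge1$. Since $\sum_ip_i=K$,

$$\sum_{A_p}(1-p_i)=\sum_{A_p^c}p_i .$$

By (4), each entering candidate has $p_j\le\tau+1/2$ and each leaving candidate has $p_i\ge\tau-1/2$. Hence $r(1/2-\tau)\le(n-K)\tau$ and $r(\tau-1/2)\le K(1-\tau)$. As $r\le k$, both $\tau$ and $1-\tau$ are at least $r/(2n)$. Put $z_\tau=\Phi^{-1}(\tau)$. The bound $\bar\Phi(x)\le\frac12e^{-x^2/2}$ for $x\ge0$ gives

$$|z_\tau|\le\sqrt{2\log(n/r)}.\tag{12}$$

**Mass.** Let $i$ be the leaving candidate with the largest mean and $j$ the entering candidate with the smallest mean. Then $m_i-m_j\ge\sigma h_r$ and $p_i\le\tau\le p_j$. We may assume $h_r>2\eta$. Raise $m_j$ by $\eta\sigma$, lower $m_i$ by $\eta\sigma$, and denote the new probabilities by $p'$.

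The Gaussian isoperimetric inequality (Borell, 1975) states that the $h$-neighborhood of a set of standard Gaussian measure $\Phi(z)$ has measure at least $\Phi(z+h)$. Let $T_{-j}$ be the $K$th largest quality other than $q_j$. The variable $q_j-T_{-j}$ is an order statistic of the differences $q_j-q_l$, so it is a $\sigma$-Lipschitz function of a standard Gaussian vector. Lowering $q_i$ cannot increase $T_{-j}$. Therefore

$$p_j'\ge\mathbb P(q_j-T_{-j}>-\eta\sigma)\ge\Phi(z_\tau+\eta).$$

The same argument applied to the event that $i$ is omitted gives $p_i'\le\Phi(z_\tau-\eta)$. Thus

$$p_j'-p_i'\ge e^{-z_\tau^2/2}\int_{-\eta}^{\eta}\varphi(x)\cosh(z_\tau x)\,dx\ge e^{-z_\tau^2/2}\,\eta\,(2\Phi(1)-1)\ge\frac\eta2e^{-z_\tau^2/2}.$$

On the other hand, (4) gives $p_j'-p_i'\le\frac\eta2\exp\{-(h_r-2\eta)^2/(2\eta^2)\}$. Hence $h_r\le\eta(2+|z_\tau|)$, and (12) proves (6). The certificate follows from $h_1\le h_r$.

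**Sharpness.** At the cost of a constant factor, assume $\eta\le3/5$, so that $\kappa=\sqrt{(1+\eta)/(1-\eta)}\le2$. By reflection, assume $K=k$. For bounded $k$, apply Theorem 1 to a diagonal covariance with scale ratio $\kappa$.

For large $k$, put $\ell=\lfloor k/2\rfloor$ and pad down to $3\ell$ candidates competing for $\ell$ places. Give $\ell$ of them the law $N(1/R,1)$ and the other $2\ell$ the law $N(0,\kappa^2)$, independently. As $R\to\infty$, the limiting gain is at least $\ell(p_j-p_i)$. Here $i$ belongs to the first group, $j$ to the second, and all $3\ell$ means are zero.

Let $F_i,F_j$ and $f_i,f_j$ be their cdfs and densities. Let $a\le b$ be the $\ell$th and $(\ell-1)$th largest of the other $3\ell-2$ qualities. Candidate $j$ is selected when $q_j>b$, or when $a<q_j<b$ and $q_j>q_i$. Hence

$$p_j-p_i=\mathbb E\left[F_i(b)-F_j(b)+\int_a^b(f_jF_i-f_iF_j)\right].$$

Both $\|f_i-f_j\|_1$ and $\|f_i-f_j\|_\infty$ are $O(\eta)$. So the bracket divided by $\eta$ is bounded and Lipschitz in $(a,b)$, uniformly for $\kappa\in(1,2]$.

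Let $t_\kappa$ solve $\bar\Phi(t)+2\bar\Phi(t/\kappa)=1$. It lies in $[z_0,2z_0]$, where $z_0=\Phi^{-1}(2/3)>0$. Chebyshev's inequality for the exceedance counts at $t_\kappa\pm\epsilon$ shows that $a,b\to t_\kappa$ in probability as $\ell\to\infty$, uniformly in $\kappa$. Since $1-1/\kappa\ge\eta/2$,

$$p_j-p_i=\Phi(t_\kappa)-\Phi(t_\kappa/\kappa)+\eta\,o(1)\ge\eta\{z_0\varphi(2z_0)/2+o(1)\}.$$

This proves the existence of $c_0$.

Finally, taking $t=\sqrt\kappa$ shows that $\Gamma(1/3,\kappa)\to1/2$ as $\kappa\to\infty$. By Theorem 5(a), whose proof does not use this theorem, the constant $1/2$ cannot be lowered. ∎

### A.4 Population limits

*Proof of Theorem 4.* **Gain.** Let $C_p=\{i\le n:X_i\in B_p\}$ and $C_m=\{i\le n:X_i\in B_m\}$. Their sizes $N_p$ and $N_m$ are $\mathrm{Bin}(n,\alpha)$. The sets $C_p$ and $\mathrm{TopK}(U)$ are nested, as are $C_m$ and $A_{\rm mean}$. Put $S_n=\sum_{C_p}U_i-\sum_{C_m}U_i$. By (10),

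$$|\Delta_D-S_n|\le\|p-U\|_1+|N_p-K|+|N_m-K|.\tag{13}$$

The sum $S_n$ has iid terms with mean $\alpha g$ and second moment at most $2\alpha$. The strong law gives $\Delta_D/K_n\to g$.

**Mass and depth.** Optimality of $A_p$ for $p$ gives $\sum_{\mathrm{TopK}(U)}U_i-\sum_{A_p}U_i\le\|p-U\|_1$. Therefore

$$\sum_{A_p\triangle C_p}|U_i-\lambda|=\sum_{C_p}(U_i-\lambda)-\sum_{A_p}(U_i-\lambda)\le|N_p-K|+\|p-U\|_1=o(n).$$

For each $\epsilon>0$, it follows that $\limsup_n|A_p\triangle C_p|/n\le\mathbb P(|U-\lambda|\le\epsilon)$ almost surely. If $\mathbb P(U=\lambda)=0$, then $|A_p\triangle C_p|=o(n)$. Also $|A_{\rm mean}\triangle C_m|=o(n)$ and $|C_p\triangle C_m|/n\to\delta$. Hence $\delta_n\to\delta$, and the depth limit follows from $\Delta_D=n\delta_n\bar d_n$.

**Shared latent variables.** Given $W$, with the types integrated out, the pairs $(q_i,Z_i)$ are iid. Their randomized probability transforms $V_i$ are therefore iid uniform, given $W$ and unconditionally. Almost surely they rank the candidates in the same order as the pairs $(q_i,Z_i)$.

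The set $\{i\le n:V_i>1-\alpha\}$ has size $N\sim\mathrm{Bin}(n,\alpha)$ and is nested with $T_K(q)$. The two sets thus differ in exactly $|N-K|$ indices, and

$$\|p-U\|_1\le\mathbb E\big[\,|N-K|\ \big|\ X_1,X_2,\dots\big].\tag{14}$$

If $K_n/n\to\alpha$, then $|N-K_n|/n\to0$ almost surely. Conditional dominated convergence gives the hypothesis of (a). When $\alpha=K/n$, each of $N,N_p,N_m$ has mean $K$ and variance at most $K$, and $\operatorname{Var}S_n\le2K$. Equations (13) and (14) give $\mathbb E|\Delta_D-Kg|\le(3+\sqrt2)\sqrt K$, proving (9).

**Optimality of the rate.** Let $W$ equal $1$ with probability $3/4$ and $-4$ otherwise. Each candidate has the type $q_i=W$ with probability $1/4$, and the type $q_i=0$ otherwise. Take $K=n/2$, and let $f$ be the observed fraction of the first type. Except on an event of exponentially small probability, $f\le1/2$. The first type then has mean $-1/4$ and membership probability $3/4$. The second has mean $0$ and membership probability $(1/2-3f/4)/(1-f)$. Hence $\Delta_D/K=f/(2(1-f))$, which has nondegenerate Gaussian fluctuations of order $K^{-1/2}$. ∎

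### A.5 The worst case for independent posteriors

In this subsection and the next, write $A=A_{\rm mean}$. Shift the means so that $m_i\ge0$ on $A$ and $m_i\le0$ off $A$. Any $U\in[0,1]^n$ with $\sum_iU_i=K$ satisfies

$$\sum_A(1-U_i)=\sum_{A^c}U_i.\tag{15}$$

From here on, "leaving", "entering" and the number of replacements $r$ refer to the comparison of $\mathrm{TopK}(U)$ with $A$. Upper bounds on $\Delta(U)$ need only be checked when $r\ge1$.

*Proof of Theorem 5(a).* **Upper bound.** By (2), we may rescale so that all $s_i\in[1,\kappa]$. Choose $t$ such that the scores $U_i=\bar\Phi((t-m_i)/s_i)$ sum to $K$. The nesting argument behind (14), applied to $\{i:q_i>t\}$, gives $\|p-U\|_1\le\sqrt K$. Put $u=\bar\Phi(|t|)$ and $w=\bar\Phi(|t|/\kappa)$.

Suppose $t\ge0$. Then $U_i\ge u$ on $A$ and $U_i\le w$ off $A$. The average score $y$ of the leaving candidates lies in $[u,w]$, and $\Delta(U)\le r(w-y)$. We have $r\le K$, and (15) gives $r(1-y)\le(n-K)w$. Both $w-y$ and $(w-y)/(1-y)$ decrease in $y$, so

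$$\Delta(U)\le(w-u)\min\left\{K,\ \frac{(n-K)w}{1-u}\right\}\le K\,\Gamma(\alpha_n,\kappa).$$

If $t<0$, apply the same argument to $1-U$, with $A$ and $A^c$ exchanged. It gives $\Delta(U)\le(w-u)Kw/(1-u)$. This is no larger than the preceding bound, since $w\le1-u$ and $K\le n-K$. By (10), $\Delta_D/K\le\Gamma(\alpha_n,\kappa)+K^{-1/2}$, and $\Gamma$ is continuous in $\alpha$.

**Lower bound.** Fix $t>0$, define $u$ and $w$ as above, and put

$$\gamma=\min\left\{\alpha,\frac{(1-\alpha)w}{1-u}\right\},\qquad \gamma'=\frac{\gamma(1-u)}w\in[\gamma,1-\alpha].$$

Consider independent candidates drawn from four types:

| Posterior | $N(R,1)$ | $N(1/R,1)$ | $N(-1/R,\kappa^2)$ | $N(-R,1)$ |
|---|---|---|---|---|
| Probability | $\alpha-\gamma$ | $\gamma$ | $\gamma'$ | $1-\alpha-\gamma'$ |

The first two types form $B_m$. As $R\to\infty$, the population tail at $y$ tends to $\alpha-\gamma+\gamma\bar\Phi(y)+\gamma'\bar\Phi(y/\kappa)$. This function is strictly decreasing and equals $\alpha$ at $y=t$. So the population threshold tends to $t$, and the scores of the two middle types tend to $u$ and $w$.

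Exchanging probability $\gamma$ between these types shows that $\liminf_{R\to\infty}g\ge\gamma(w-u)/\alpha$. For each $R$, Theorem 4 gives $\liminf_n\mathcal V^{\rm ind}\ge g$. Let $R\to\infty$ and maximize over $t$. ∎

### A.6 The worst case for arbitrary covariance

*Proof of Theorem 5(b).* We have $\kappa=1+\eta+O(\eta^2)$. Evaluating the expression for $\Gamma$ at a maximizer for $C(\alpha)$ gives $\Gamma(\alpha,\kappa)\ge C(\alpha)\eta-O_\alpha(\eta^2)$. With part (a), this proves the lower bound. The function $t\varphi(t)$ is maximized at $t=1$, which gives the stated value of $C(\alpha)$ for $\alpha\le\bar\Phi(1)$.

For the upper bound, fix $\eta\le1/2$ and any Gaussian posterior with $\eta(\Sigma)\le\eta$. All implied constants below are absolute. In each triangle, the largest squared side is at most $(1-\eta)^{-1}$ times the smallest. Any two pairs of candidates are linked through at most two triangles. After rescaling,

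$$2\le\sigma_{ij}^2\le2(1-\eta)^{-2}\le 8\qquad(i\ne j).\tag{16}$$

**Nearly equilateral blocks.** Fix a large integer $L\ge\eta^{-2}$. Divide $[2,8]$ into intervals of length $1/L$, and color each pair by the interval containing $\sigma_{ij}^2$. By Ramsey's theorem (Ramsey, 1930), there is a number $N_L$ such that any $N_L$ candidates include $L$ whose pairs all have one color. Removing such sets repeatedly partitions all but fewer than $N_L$ candidates into blocks of size $L$.

Write $G$ as a linear function of a standard Gaussian vector $W$. For a block $a$, define $x_a$, $\zeta_i$ and $s_a$ by

$$\langle x_a,W\rangle=\frac1L\sum_{i\in a}G_i,\qquad \zeta_i=G_i-\langle x_a,W\rangle\quad(i\in a),\qquad s_a^2=\frac1L\sum_{i\in a}\operatorname{Var}\zeta_i .$$

For any blocks $a$ and $b$, equal or not,

$$Q_{ab}:=s_a^2+s_b^2+\|x_a-x_b\|^2=\frac1{L^2}\sum_{i\in a,\ j\in b}\sigma_{ij}^2 .$$

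Average the inequality $|\sigma_{il}^2-\sigma_{jl}^2|\le\eta\sigma_{ij}^2$ over $i\in a$, $j\in b$ and $l\in c$. It can fail only when $l\in\{i,j\}$, which is a fraction at most $2/L\le2\eta^2$ of the triples. Together with (16), this gives, for all blocks $a,b,c$,

$$|Q_{bc}-Q_{ac}|\le2\eta+O(\eta^2),\qquad \tfrac34\le s_a^2=1+O(\eta),\qquad\|x_a-x_b\|^2=O(\eta).\tag{17}$$

**Reduction to a smooth random boundary.** Let $a(i)$ be the block of $i$. Assign the leftover candidates the parameters of any one block. Define

$$\pi_i(y)=\bar\Phi\left(\frac{y-m_i-\langle x_{a(i)},W\rangle}{s_{a(i)}}\right).$$

Let $t(W)$ solve $\sum_i\pi_i(t(W))=K$, and put $U_i=\mathbb E\,\pi_i(t(W))$, so that $\sum_iU_i=K$. We claim that

$$\|p-U\|_1=O(nL^{-1/3}+N_L).\tag{18}$$

Within a block, the covariance matrix of $\zeta$ is $-\frac12$ times the doubly centered matrix $(\sigma_{ij}^2)$. Since the block has one color, $\operatorname{Cov}(\zeta_i,\zeta_j)=s_a^2\mathbf 1\{i=j\}+O(1/L)$. Gebelein's inequality (Gebelein, 1941) states that functions of two jointly Gaussian variables have absolute correlation at most that of the variables themselves. Hence, for any fixed $S\subseteq a$ and $y\in\mathbb R$,

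$$E_S(y):=\frac1L\sum_{i\in S}\left[\mathbf 1\{m_i+\zeta_i\ge y\}-\bar\Phi\left(\frac{y-m_i}{s_a}\right)\right]$$

has variance $O(1/L)$. Its mean is also $O(1/L)$, uniformly in $y$ and $m$.

Both parts of $E_S$ are monotone in $y$. Choose $O(L^{1/3})$ grid points, including $\pm\infty$, between which the deterministic part changes by at most $L^{-1/3}$. Bounding the maximum on the grid by the root of the sum of squares gives

$$\mathbb E\sup_y|E_S(y)|\le L^{-1/3}+O\big(\sqrt{L^{1/3}/L}\big)=O(L^{-1/3}).$$

Let $T$ be the $K$th largest quality. The bound is uniform in $y$, so in each block we may substitute the random value $y=T-\langle x_a,W\rangle$. Summing over blocks shows that, for every fixed $S\subseteq\{1,\dots,n\}$,

$$\mathbb E\left|\sum_{i\in S}\big(\mathbf 1\{q_i\ge T\}-\pi_i(T)\big)\right|=O(nL^{-1/3}+N_L).\tag{19}$$

All $\pi_i$ are decreasing, so $\sum_i|\pi_i(T)-\pi_i(t(W))|=|\sum_i\pi_i(T)-K|$. The expectation of the right side is bounded by (19) with $S=\{1,\dots,n\}$. Thus $|\sum_S(p_i-U_i)|=O(nL^{-1/3}+N_L)$ for every $S$. Taking $S=\{i:p_i>U_i\}$ and its complement proves (18).

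**Depth by interpolation.** Put $u_a=\mathbb E\bar\Phi((t(W)-\langle x_a,W\rangle)/s_a)$. By the signs of the means, $U_i\ge u_{a(i)}$ on $A$ and $U_i\le u_{a(i)}$ off $A$. By implicit differentiation, $t$ is smooth and $\nabla t=\sum_c\omega_c(W)x_c$, with nonnegative weights summing to one.

For blocks $a,b$ and $\theta\in[0,1]$, define

$$x_\theta=(1-\theta)x_a+\theta x_b,\qquad s_\theta^2=(1-\theta)s_a^2+\theta s_b^2+\theta(1-\theta)\|x_b-x_a\|^2,\qquad Y_\theta=\frac{t(W)-\langle x_\theta,W\rangle}{s_\theta}.$$

Differentiate in $\theta$ and apply Gaussian integration by parts, $\mathbb E[\langle v,W\rangle F(W)]=\mathbb E\langle v,\nabla F(W)\rangle$, to $F=\varphi(Y_\theta)$. This gives

$$\begin{aligned}
\frac d{d\theta}\mathbb E\bar\Phi(Y_\theta)&=\frac1{2s_\theta^2}\,\mathbb E\left[Y_\theta\varphi(Y_\theta)\left\{\frac{d s_\theta^2}{d\theta}+2\langle x_b-x_a,\ x_\theta-\nabla t\rangle\right\}\right]\\
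&=\frac1{2s_\theta^2}\,\mathbb E\left[Y_\theta\varphi(Y_\theta)\sum_c\omega_c(W)\,(Q_{bc}-Q_{ac})\right].
\end{aligned}\tag{20}$$

For the second equality, the expression in braces is affine in $\nabla t$. At $\nabla t=x_c$ it equals $s_b^2-s_a^2+\|x_b-x_c\|^2-\|x_a-x_c\|^2=Q_{bc}-Q_{ac}$.

Let $t_0=\mathbb E\,t(W)$. By (17), $s_\theta=1+O(\eta)$ and $\|\nabla t-x_\theta\|^2=O(\eta)$. The Gaussian Poincaré inequality, $\operatorname{Var}F\le\mathbb E\|\nabla F\|^2$, shows that $s_\theta Y_\theta$ has variance $O(\eta)$, and its mean is $t_0$. For $f(y)=|y|\varphi(y)$ and for $f=\bar\Phi$, both $f'$ and $yf'(y)$ are bounded. Hence $\mathbb Ef(Y_\theta)=f(t_0)+O(\sqrt\eta)$, uniformly in $t_0$ and $\theta$. Integrating (20) and using (17),

$$u_a=\bar\Phi(t_0)+O(\sqrt\eta),\qquad|u_b-u_a|\le\eta\,|t_0|\varphi(t_0)+O(\eta^{3/2}).\tag{21}$$

Each replacement contributes at most $\max_{a,b}|u_b-u_a|$ to $\Delta(U)$.

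**Mass by counting.** Suppose $t_0\ge0$. By (21), every candidate outside $A$ has $U_i\le\bar\Phi(t_0)+O(\sqrt\eta)$. So does every leaving candidate, since its score is at most that of an entering one. Equation (15) gives

$$r\,\Phi(t_0)\le(n-K)\,\bar\Phi(t_0)+O(n\sqrt\eta).$$

If $t_0<0$, the same argument for $1-U$ gives $r\,\Phi(|t_0|)\le K\bar\Phi(|t_0|)+O(n\sqrt\eta)$. Since $r\le K\le n-K$ and $\Phi(|t_0|)\ge1/2$, in both cases

$$r\le\min\left\{K,\ (n-K)\frac{\bar\Phi(|t_0|)}{\Phi(|t_0|)}\right\}+O(n\sqrt\eta).$$

Multiplying by the depth bound in (21) yields $\Delta(U)\le K\,C(\alpha_n)\eta+O(n\eta^{3/2})$. By (10) and (18),

$$\frac{\Delta_D}K\le C(\alpha_n)\eta+\frac1{\alpha_n}\,O\left(\eta^{3/2}+L^{-1/3}+\frac{N_L}n\right),$$

uniformly in $m$ and $\Sigma$. Since $C$ is continuous, letting $n\to\infty$ and then $L\to\infty$ completes the proof. ∎
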